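\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,enumitem}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bvt}{\bm{\vartheta}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bG}{\bm{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Dependence on the Number of Objectives\\in Multi-Objective Bandits Optimization}
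\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choosing among actions judged on conflicting objectives requires a preference function, which a user can often apply but not write down. What does each additional objective cost an agent that only sees the user's choices? For Thompson sampling with $N$ actions, $d$ objectives and $T$ episodes, Durand and Gagn\'e gave a regret bound that requires a noise level $\sigma^2\le 1/(4d)$ and contains a factor larger than $d^d$. In this paper, we show that a vanishing upward shift of the posterior samples removes both limitations. More specifically, we obtain regret $O(\sigma\sqrt{NT\ln(8d)})$, after one play of each action, for every monotone Lipschitz preference function and every noise level, and we prove a matching lower bound. The same algorithm attains the optimal asymptotic constant. It does so with normal posteriors for Gaussian outcomes of known covariance, and with Dirichlet posteriors for unknown distributions on $[0,1]^d$. We finally show that the original algorithm cannot enjoy these guarantees: its noise threshold is exactly $\sigma^2=1/d$, and its regret can remain linear for a time exponential in $d$.
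\end{abstract}

\section{Introduction}

A medical treatment or an engineering design is rarely judged on one number. The trade-off between the criteria belongs to an expert, who may be able to pick her favourite from a list without being able to give a formula. Durand and Gagn\'e~\cite{DG} model this situation as a multi-objective bandits problem and address it with Thompson sampling (TS) from multivariate normal (MVN) priors. The agent draws one plausible outcome vector per action and plays the action whose vector the expert prefers.

Their main theorem concerns linear, Chebyshev and $\epsilon$-constraint preferences. For $\sigma$-sub-Gaussian noise with $\sigma^2\le1/(4d)$, it states a regret of order
\[
\sum_{a\ne\star}\big(C_{\mathrm{DG}}(d)+d\big)\frac{\ln(dT\Delta_a^2)}{\Delta_a},
\]
where $\Delta_a$ is the gap of action $a$. They take $C_{\mathrm{DG}}(2)=e^{24}$ and $C_{\mathrm{DG}}(3)=e^{35}$, and the definition of this constant forces $C_{\mathrm{DG}}(d)>d^d$. Their gap-free rate $\sqrt{dNT}\ln d+\sqrt{dNT\ln N}$ does not display this factor. It comes from waiting until a sample of the best action is optimistic in all objectives at once.

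We show that this wait becomes short if the samples of an action played $n$ times are raised by a multiple of $\sigma\sqrt{\ln(8d)/n}$ in every objective. The posterior is not widened, so nothing is lost in the long run. The resulting algorithm needs neither the preference function nor the horizon, and tolerates any noise level. It is both minimax optimal in $(N,T,d)$ and asymptotically optimal. Finally, we provide the matching lower bounds, determine the limits of the original algorithm, and show that the $\epsilon$-constraint case of the theorem in~\cite{DG} needs a correction.

\section{Multi-Objective Bandits}

There are $N\ge2$ actions. Action $a$ produces independent outcomes with law $\nu_a$ and mean $\bmu_a\in\R^d$.\footnote{Vectors are bold. Inequalities between vectors, and sums of a vector and a scalar, are coordinatewise. We write $\bx\succ\by$ if $x_i>y_i$ for all $i$. The letter $C$ denotes an absolute constant that may change between lines.} The preference function $f:\R^d\to\R$ is Borel and \emph{monotone}, meaning that $\bx\le\by$ implies $f(\bx)\le f(\by)$. We call it \emph{Lipschitz} if $f(\bx+s)\le f(\bx)+s$ for all $s\ge0$. Other Lipschitz constants are handled by rescaling $f$.

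On episode $t$ the agent displays one option $\bth_a(t)$ per action. The user picks an action $a(t)$ maximizing $f(\bth_a(t))$, with ties broken arbitrarily, and the agent observes an outcome of that action. Values of $f$ are never revealed. Let $\star$ be an action maximizing $f(\bmu_a)$, let $f^\star=f(\bmu_\star)$ and $\Delta_a=f^\star-f(\bmu_a)$, and let $\Delta_{\min}$ be the smallest positive gap. If $N_a(t)$ counts the plays of $a$ before episode $t$, the regret is
\[
R(T)=\sum_a\Delta_a\,\E[N_a(T+1)].
\]

\paragraph{Noise models}
In the \emph{sub-Gaussian model}, the agent knows $\sigma>0$ and positive semidefinite matrices $\Sig_a$, with diagonal entries at most $\sigma^2$, such that $\bz\sim\nu_a$ satisfies
\begin{equation}\label{eq:noise}
\E\, e^{\pm\ip{\bl}{\bz-\bmu_a}}\le e^{\bl^\top\Sig_a\bl/2}\qquad\text{for all }\bl\ge0.
\end{equation}
Gaussian noise satisfies this with its own covariance. If each coordinate is $\sigma$-sub-Gaussian, with arbitrary dependence between coordinates, convexity bounds the left side by $e^{\sigma^2\|\bl\|_1^2/2}$. Then~\eqref{eq:noise} holds with $\Sig_a=\sigma^2\bm1\bm1^\top$, so the model covers the noise of~\cite{DG} with no restriction on $\sigma$.

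In the \emph{bounded model}, the agent only knows that outcomes lie in $[0,1]^d$, and we set $\sigma=1/2$.

\paragraph{Related Works}
Much of the literature, including recent work on TS, targets the Pareto front~\cite{DN,Park}. For a known monotone concave Lipschitz preference, Shi~\cite{Shi} obtains $\tilde O(d\sqrt{NT})$ when one action is observed per episode. A routine union bound gives $O(\sigma\sqrt{NT\ln(dT)})$ for coordinatewise upper confidence bounds. These explore only along the direction $\bm1$, however, and can miss the optimal asymptotic constant by a factor $d$.

For a single objective, minimax and asymptotic optimality have been obtained together by index policies~\cite{Lat,Switch} and by TS~\cite{Jin22,Jin23}. We borrow from Jin et al.\ the idea of consulting the posterior only with probability $1/N$. Our Dirichlet sampler is the vector form of that of Riou and Honda~\cite{RH}. Chang~\cite{Chang} studies its asymptotic optimality for continuous functionals of a scalar distribution. Adding a bonus to the posterior mean is also a known device for one objective; see for instance~\cite{YZ}. Our contribution concerns the dependence on $d$.

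The closest results on that dependence are for combinatorial semi-bandits. Analyses of TS with nonlinear rewards carry an additive term exponential in the dimension~\cite{WC,Per}, and TS can indeed have exponential regret~\cite{WC,ZC21}. For linear rewards, Zhang and Combes~\cite{ZC24} obtain a polynomial term by inflating the posterior. The restriction of~\eqref{eq:noise} to $\bl\ge0$ appears in~\cite{Per}. To our knowledge, no earlier algorithm for the present setting was shown to combine the optimal dependence on $d$ with the optimal asymptotic constant, even for known $f$.

\section{Preference Distance}

Following~\cite{DG}, we call $\rho_a,\rho_\star>0$ \emph{preference radii} for a suboptimal action $a$ if $f(\bmu_a+\rho_a)<f(\bmu_\star-\rho_\star)$. For Lipschitz $f$ we may take $\rho_a=\rho_\star=\Delta_a/3$. Radii measure errors in the worst coordinate. Exact constants require a quantity that also reflects how many coordinates must be wrong.

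For a positive semidefinite $\Sig$, let
\[
|\bx|_{\Sig}=\min\{\|\by\|_2:\Sig^{1/2}\by\ge\bx\}\in[0,\infty].
\]
This function is monotone, subadditive and positively homogeneous, and it vanishes when $\bx\le0$.

\begin{definition}
In the sub-Gaussian model, the preference distance of action $a$ with margins $r,\rho\ge0$ is
\begin{align*}
D_a(r,\rho)&=\inf\{|\bx-\bmu_a-r|_{\Sig_a}:f(\bx)\ge f(\bmu_\star-\rho)\}\\
&=\inf\{\|\by\|_2:f(\bmu_a+r+\Sig_a^{1/2}\by)\ge f(\bmu_\star-\rho)\}.
\end{align*}
We write $D_a=D_a(0,0)$ and $K_a=D_a^2/2$. In the bounded model, with $\bmu(\nu)$ the mean of $\nu$, we set
\[
K_a=\inf\{\KL(\nu_a,\nu):\nu\text{ a law on }[0,1]^d,\ f(\bmu(\nu))\ge f^\star\}.
\]
\end{definition}

An instance is \emph{regular} if $f$ is upper semicontinuous everywhere and continuous at $\bmu_\star$. In that case $f<f^\star$ near every suboptimal mean, so $K_a>0$ (by Pinsker's inequality in the bounded model). In the examples, the weights $\alpha_i$ are positive and sum to one.

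\begin{example}[Linear]
The function $f(\bx)=\ip{\bm\alpha}{\bx}$ is Lipschitz, and $D_a^2=\Delta_a^2/(\bm\alpha^\top\Sig_a\bm\alpha)$. With equal weights and $\Sig_a=\sigma^2\bm I$, this equals $d\Delta_a^2/\sigma^2$.
\end{example}

\begin{example}[Chebyshev]
The function $f(\bx)=\max_i\alpha_ix_i$ is Lipschitz, and $D_a=\min_i(f^\star/\alpha_i-\mu_{a,i})/\sqrt{(\Sig_a)_{ii}}$.
\end{example}

\begin{example}[Epsilon-constraint]
Let $f(\bx)=(x_\ell)_+$ if $x_i\ge\epsilon_i$ for all $i\ne\ell$, and $f(\bx)=0$ otherwise. This function is not Lipschitz. If $f^\star>0$ and $\bmu_\star$ meets the constraints strictly, the instance is regular and preference radii exist. For $\Sig_a=\sigma^2\bm I$ we then have
\[
\sigma^2D_a^2=(f^\star-\mu_{a,\ell})_+^2+\sum_{i\ne\ell}(\epsilon_i-\mu_{a,i})_+^2 .
\]
\end{example}

\section{Shifted Thompson Sampling}

Suppose that action $a$ has produced $\bz_1,\dots,\bz_n$, with average $\hat\bmu_{a,n}$, and put $\Lambda=\ln(8d)$. The \emph{posterior draw} $\bvt$ and the \emph{shift} $b$ are defined by
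\begin{align*}
\text{sub-Gaussian model:}&\quad\bvt\sim\mathcal N_d(\hat\bmu_{a,n},\Sig_a/n),&b&=\sigma\sqrt{8\Lambda};\\
\text{bounded model:}&\quad\bvt=\bm1-\textstyle\sum_{s=1}^nw_s(\bm1-\bz_s),&b&=256\sqrt\Lambda.
\end{align*}
Here $\bm w$ is uniform on $\{\bm w\in\R_+^n:\sum_sw_s\le1\}$. The second draw is thus a Dirichlet average of the outcomes and the ideal point $\bm1$. Alg.~\ref{alg} gives the procedure.

\begin{algorithm}[ht]
\caption{Shifted Thompson sampling with parameter $q\in[1/N,1]$}\label{alg}
Play each action once. Then, on each episode $t>N$:
\begin{enumerate}[nolistsep]
\item Independently for each $a$, let $\bvt_a(t)$ be a posterior draw with probability $q$, and the empirical mean otherwise.
\item Display the options $\bth_a(t)=\bvt_a(t)+b/\sqrt{N_a(t)}$.
\item Play the user's choice $a(t)$ and record the outcome.
\end{enumerate}
\end{algorithm}

We first bound the number of plays of a suboptimal action under an arbitrary monotone preference function. The main theorem then gives the resulting regret bounds.

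\begin{proposition}\label{prop}
In both models, for any suboptimal action $a$ with preference radii $\rho_a,\rho_\star$, Alg.~\ref{alg} satisfies
\begin{equation}\label{eq:radii}
\E[N_a(T+1)]\le1+C\sigma^2\bigg[\frac{\Lambda+\ln(1+qT\rho_a^2/\sigma^2)}{\rho_a^2}+\frac1{q\rho_\star^2}\bigg].
\end{equation}
In the sub-Gaussian model, for any $r,\rho_\star>0$, any $\gamma\in(0,1)$ and any real $D$ with $0<D\le D_a(r,\rho_\star)$,
\begin{equation}\label{eq:sharp}
\E[N_a(T+1)]\le1+\frac{2\ln(1+qTD^2)}{(1-\gamma)^2D^2}+\frac4{\gamma^2D^2}+\frac{32\sigma^2\ln(8d)}{r^2}+\frac{16\sigma^2}{q\rho_\star^2}.
\end{equation}
\end{proposition}

\begin{theorem}\label{thm:main}
In both models, for all $d$, $N$ and $\sigma$, Alg.~\ref{alg} has the following guarantees.
\begin{enumerate}[label=(\roman*)]
\item If $f$ is Lipschitz, then for all $T$,
\[
R(T)\le\sum_a\Delta_a+C\sigma^2\sum_{a:\Delta_a>0}\frac{\ln(8d)+\ln(1+qT\Delta_a^2/\sigma^2)}{\Delta_a}+\frac{C\sigma^2}{q\Delta_{\min}}.
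\]
\item If $f$ is Lipschitz, then $R(T)\le\sum_a\Delta_a+C\sigma\sqrt{NT\ln(8dqN)}$ for all $T$. For $q=1/N$ this reads
\[
R(T)\le\sum_a\Delta_a+C\sigma\sqrt{NT\ln(8d)}.
\]
\item On every regular instance, $\displaystyle\limsup_{T\to\infty}\frac{R(T)}{\ln T}\le\sum_{a:\Delta_a>0}\frac{\Delta_a}{K_a}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Compared with~\cite{DG}, the coefficient of $\ln T/\Delta_a$ falls from more than $d^d$ to $C\sigma^2$, and the restriction on the noise disappears. With $q=1/N$, parts (ii) and (iii) are both optimal (Theorem~\ref{thm:lower}). Eq.~\eqref{eq:sharp} shows that in the sub-Gaussian model the optimal constant comes with an additive term that is only logarithmic in $d$.
\end{remark}

\section{Theoretical Analysis}

We prove Prop.~\ref{prop} first and reuse its estimates for Theorem~\ref{thm:main}. Auxiliary facts are collected in Appendix~\ref{app:tools}.

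\subsection{Proof of Prop.~\ref{prop}}

Draw in advance an infinite sequence of outcomes for each action, the $n$-th play revealing the $n$-th term. Let $\mathcal F_t$ be the history before episode $t$.

\begin{definition}[Counts $F$ and $H_a$]
Among the episodes $N<t\le T$, let $F(\rho)$ count those with $f(\bth_{a(t)}(t))<f(\bmu_\star-\rho)$. For $U\subseteq\R^d$, let $H_a(U)$ count those with $a(t)=a$ and $\bth_a(t)\in U$.
\end{definition}

If $U$ contains $\{\bx:f(\bx)\ge f(\bmu_\star-\rho_\star)\}$, then
\begin{equation}\label{eq:split}
\E[N_a(T+1)]\le1+\underbrace{\E F(\rho_\star)}_{\text{(A)}}+\E H_a(U).
\end{equation}
To control the last term we choose a threshold $n_0\ge0$ and events $E_n$, determined by the first $n$ outcomes of $a$, which express that $a$ is well estimated. Suppose that $\Pr[\bth_a(t)\in U\mid\mathcal F_t]\le\beta$ whenever $N_a(t)=n>n_0$ and $E_n$ holds. Since $a$ is played at most once with each value of $N_a(t)$,
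\begin{equation}\label{eq:template}
\E H_a(U)\le n_0+\underbrace{T\beta}_{\text{(B)}}+\underbrace{\sum_{n>n_0}\Pr[\overline{E_n}]}_{\text{(C)}}.
\end{equation}
We repeatedly use $\sum_{n\ge1}e^{-xn}\le1/x$.

\subsubsection{Bounding (A)}

Fix $\rho>0$. Given the first $n$ outcomes of $\star$, let $p_n$ be the probability that a posterior draw satisfies $\bvt+b/\sqrt n\ge\bmu_\star-\rho$. Let $J_n$ be the indicator that $\hat\bmu_{\star,n}+b/\sqrt n\not\ge\bmu_\star-\rho$, and put $W_n=(1-p_n+J_n)/p_n$. The following lemma, proved in Appendix~\ref{app:odds}, is the step that removes $C_{\mathrm{DG}}(d)$.

\begin{lemma}\label{lem:odds}
In both models, $\E W_n\le Ce^{-n\rho^2/(C\sigma^2)}$ for all $n\ge1$. In the sub-Gaussian model, $\E W_n\le2e^{-n\rho^2/(8\sigma^2)}$.
\end{lemma}

We combine it with the comparison argument of Agrawal and Goyal~\cite{AG}. Let $v=f(\bmu_\star-\rho)$ and
\[
\pi_t=\Pr[f(\bth_\star(t))\ge v\mid\mathcal F_t],\qquad\pi_t'=\Pr\big[\max_{a\ne\star}f(\bth_a(t))<v\mid\mathcal F_t\big].
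\]
The options are independent given $\mathcal F_t$. Hence episode $t$ is counted by $F(\rho)$ with conditional probability $(1-\pi_t)\pi_t'$, while $\star$ is played with conditional probability at least $\pi_t\pi_t'$. For $n=N_\star(t)$, monotonicity gives $\pi_t\ge qp_n$ and $1-\pi_t\le1-p_n+J_n$. Therefore
\begin{equation}\label{eq:A}
\E F(\rho)\le\frac1q\,\E\sum_{N<t\le T:\ a(t)=\star}W_{N_\star(t)}\le\frac1q\sum_{n\ge1}\E W_n\le\frac{C\sigma^2}{q\rho^2},
\end{equation}
with $C=16$ in the sub-Gaussian model.

\subsubsection{Bounding (B) and (C) with preference radii}

For $\rho>0$ let $U_a(\rho)=\{\bx:\bx\not\le\bmu_a+\rho\}$. Take $E_n=\{\hat\bmu_{a,n}\le\bmu_a+\rho/4\}$ and
\[
n_0=\frac{64b^2+8\sigma^2\ln\big(d(1+qT\rho^2/\sigma^2)\big)}{\rho^2}.
\]
For $n>n_0$ we have $b/\sqrt n\le\rho/8$. The mean of a posterior draw equals $\hat\bmu_{a,n}$ in the sub-Gaussian model, and exceeds it by at most $1/(n+1)\le b/\sqrt n$ in the bounded model. On $E_n$, the option can therefore lie in $U_a(\rho)$ only if a draw is made and one of its coordinates exceeds its mean by $\rho/2$. By Fact~\ref{f:conc} we may take $\beta=qde^{-n_0\rho^2/(8\sigma^2)}$, so (B) is at most $\sigma^2/\rho^2$.

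The same fact and $b^2\ge\sigma^2\ln d$ give $\Pr[\overline{E_n}]\le de^{-n\rho^2/(32\sigma^2)}\le e^{-n\rho^2/(64\sigma^2)}$ for $n>n_0$. So (C) is at most $64\sigma^2/\rho^2$, and
\begin{equation}\label{eq:H}
\E H_a(U_a(\rho))\le C\sigma^2\,\frac{\Lambda+\ln(1+qT\rho^2/\sigma^2)}{\rho^2}.
\end{equation}
By the definition of preference radii, $U_a(\rho_a)$ is admissible in~\eqref{eq:split}. This proves~\eqref{eq:radii}.

\subsubsection{Bounding (B) and (C) with the preference distance}

A Gaussian vector has Mahalanobis length of order $\sqrt d$. The next lemma, proved in Appendix~\ref{app:moment}, shows that its one-sided length has dimension-free tails, with the exact exponent, once each coordinate is lowered by $b/2$.

\begin{lemma}\label{lem:moment}
Let $\Sig$ be positive semidefinite with diagonal entries at most $\sigma^2$, and suppose that $\E e^{\ip{\bl}{\bX}}\le e^{\bl^\top\Sig\bl/2}$ for all $\bl\ge0$. If $c>0$ and $g:=de^{-c^2/(2\sigma^2)}<1$, then
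\[
\E\exp\big(\tfrac12|\bX-c|_{\Sig}^2\big)\le\frac1{1-g}.
\]
In particular, $\Pr\big[\,|\bX-\sigma\sqrt{2\Lambda}|_{\Sig}\ge x\big]\le\frac87e^{-x^2/2}$ for $x\ge0$.
\end{lemma}

Let $U=\{\bx:f(\bx)\ge f(\bmu_\star-\rho_\star)\}$ and
\[
n_0=\frac{4b^2}{r^2}+\frac{2\ln(1+qTD^2)}{(1-\gamma)^2D^2}.
\]
When $N_a(t)=n$, write $\bth_a(t)=\bmu_a+(\bX+\bG+b)/\sqrt n$, where $\bX=\sqrt n(\hat\bmu_{a,n}-\bmu_a)$. Here $\bG\sim\mathcal N_d(0,\Sig_a)$ if a draw is made, and $\bG=0$ otherwise. Lemma~\ref{lem:moment} applies to both $\bX$ and $\bG$. For $n>n_0$ we have $r\sqrt n\ge2b$, so $\bth_a(t)\in U$ implies
\[
D\sqrt n\le|\bX+\bG+b-r\sqrt n|_{\Sig_a}\le|\bX-b/2|_{\Sig_a}+|\bG-b/2|_{\Sig_a}.
\]
Take $E_n=\{|\bX-b/2|_{\Sig_a}\le\gamma D\sqrt n\}$. On $E_n$ the last term must be at least $(1-\gamma)D\sqrt n$, which requires a draw. Lemma~\ref{lem:moment} then allows $\beta=\frac87q/(1+qTD^2)$, so (B) is at most $8/(7D^2)$. It also bounds (C) by $16/(7\gamma^2D^2)$. Together with~\eqref{eq:split}--\eqref{eq:A}, this proves~\eqref{eq:sharp}.\qed

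\subsection{Proof of Theorem~\ref{thm:main}}

Let $f$ be Lipschitz and $0<\delta\le\Delta_a$. If $\bth_a(t)\le\bmu_a+\Delta_a/3$, then
\begin{equation}\label{eq:lip}
f(\bth_a(t))\le f^\star-2\Delta_a/3<f(\bmu_\star-\delta/3).
\end{equation}

\paragraph{Part (i)}
The first $N$ episodes cost at most $\sum_a\Delta_a$. By~\eqref{eq:H}, the plays counted by $H_a(U_a(\Delta_a/3))$ account for the second term. Let $\delta_j=2^j\Delta_{\min}$. By~\eqref{eq:lip}, all remaining plays of actions with $\Delta_a\in[\delta_j,2\delta_j)$ are counted by $F(\delta_j/3)$. By~\eqref{eq:A} they cost at most $\sum_{j\ge0}C\sigma^2/(q\delta_j)$, which gives the third term.

\paragraph{Part (ii)}
Let $S(\delta)$ count the episodes $N<t\le T$ with $\Delta_{a(t)}>\delta$. By~\eqref{eq:lip}, $S(\delta)\le F(\delta/3)+\sum_aH_a(U_a(\delta/3))$. Put $\Lambda'=\ln(8dqN)\ge\Lambda$ and $\delta_*=\sigma\sqrt{N\Lambda'/T}$. For $\delta=x\delta_*$ with $x\ge1$ we have $\ln(1+qT\delta^2/\sigma^2)\le2\Lambda'+2\ln x$. Using \eqref{eq:A}, \eqref{eq:H} and $1/q\le N$, we obtain
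\[
R(T)-\sum_a\Delta_a\le T\delta_*+\int_{\delta_*}^\infty\E S(\delta)\,d\delta
\le T\delta_*+\frac{CN\sigma^2}{\delta_*}\int_1^\infty\frac{\Lambda'+\ln x}{x^2}\,dx\le C\sigma\sqrt{NT\Lambda'}.
\]

\paragraph{Part (iii), sub-Gaussian model}
Fix $0<D<D_a$. We claim that $D_a(\eta,\eta)\ge D$ for some $\eta>0$. Otherwise there are $\eta_k\to0$ and $\|\by_k\|_2\le D$ with $f(\bmu_a+\eta_k+\Sig_a^{1/2}\by_k)\ge f(\bmu_\star-\eta_k)$. By regularity, a limit point $\by$ satisfies $f(\bmu_a+\Sig_a^{1/2}\by)\ge f^\star$, contradicting $D<D_a$. Apply~\eqref{eq:sharp} with $r=\rho_\star=\eta$, divide by $\ln T$, and let $T\to\infty$. Then let $\gamma\to0$ and $D\to D_a$.

\paragraph{Part (iii), bounded model}
Fix $0<K<K_a$. There are $\eta>0$ and a weak neighbourhood $\mathcal V$ of $\nu_a$ such that, for laws on $[0,1]^d$,
\begin{equation}\label{eq:nbhd}
\nu\in\mathcal V\ \text{ and }\ f(\bmu(\nu')+2\eta)\ge f(\bmu_\star-\eta)\quad\Longrightarrow\quad\KL(\nu,\nu')\ge K.
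\end{equation}
Otherwise, weak compactness gives counterexamples with $\eta_k\to0$, $\nu_k\to\nu_a$ and $\nu_k'\to\nu'$. Regularity gives $f(\bmu(\nu'))\ge f^\star$, and joint lower semicontinuity of $\KL$ gives $\KL(\nu_a,\nu')\le K$, a contradiction.

We use~\eqref{eq:template} with $U=\{\bx:f(\bx)\ge f(\bmu_\star-\eta)\}$, $n_0=b^2/\eta^2+(\ln T)/K$ and $E_n=\{\hat\nu_n\in\mathcal V\}$, where $\hat\nu_n$ is the empirical law. The set $\mathcal V$ contains a neighbourhood defined by finitely many bounded test functions. Hoeffding's inequality therefore bounds (C) independently of $T$.

Let $n>n_0$ and assume $E_n$. Taking $\nu'=\hat\nu_n$ in~\eqref{eq:nbhd} shows that the shifted empirical mean is not in $U$. If a shifted draw is in $U$, then $\bvt\ge\bx$ for some $\bx\in\eta\mathbb Z^d\cap[0,1)^d$ with $\bx+2\eta\in U$. For each such $\bx$, Fact~\ref{f:dir} and~\eqref{eq:nbhd} give $\Pr[\bvt\ge\bx]\le e^{-nK}\le1/T$. So (B) is at most $(1+1/\eta)^d$. With~\eqref{eq:split} and~\eqref{eq:A}, we get $\E[N_a(T+1)]\le(\ln T)/K+O(1)$. Let $K\to K_a$.\qed

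\section{Lower Bounds}

We now show that Theorem~\ref{thm:main} is tight even for an agent that is given $f$ and chooses its actions freely. Part (ii) below adapts the classical argument of Burnetas and Katehakis~\cite{BK}.

\begin{theorem}\label{thm:lower}
The following hold for every algorithm.
\begin{enumerate}[label=(\roman*)]
\item Let $f(\bx)=\max_ix_i$, the rescaled Chebyshev function with equal weights. Let outcomes have independent coordinates, either Gaussian with variance $\sigma^2$, or Bernoulli with $\sigma=1/2$. For all $N$, $d$ and $T$, some instance with means in $[0,1]^d$ has
\[
R(T)\ge\tfrac1{24}\min\Big\{T/2,\ \sigma\sqrt{\tfrac23NT\ln(1+d/9)}\Big\}.
\]
\item Consider either Gaussian outcomes with fixed invertible covariances $\Sig_a$ and arbitrary means, or the bounded model. Suppose that $R(T)=o(T^\kappa)$ for every $\kappa>0$ on every regular instance. Take a regular instance such that $\bx'\succ\bx$ and $f(\bx)\ge f^\star$ imply $f(\bx')>f^\star$. In the bounded model, assume also $\bm1\succ\bmu_a$ for suboptimal $a$. Then $\liminf R(T)/\ln T\ge\sum_{a:\Delta_a>0}\Delta_a/K_a$.
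\item There is an $\epsilon$-constraint function such that, for every $T$ and every Gaussian noise level $\sigma>0$, some instance with $N=d=2$ and gap $1$ has $R(T)\ge T/3$.
\end{enumerate}
\end{theorem}

The condition on $f$ in (ii) holds in all three examples. By (iii), the $\epsilon$-constraint case of Theorem~1 in~\cite{DG} cannot hold as stated. A valid bound must involve the distance to the constraints, as Prop.~\ref{prop} does.

\begin{proof}
(i) Let $P$ be the instance with all means equal to $\frac12\bm1$, and pick $a$ with $\E_P[N_a(T+1)]\le T/N$. Put $n=\lfloor3T/(2N)\rfloor\le3T/4$ and $E=\{N_a(T+1)\le n\}$. Markov's inequality gives $P(E)\ge1/3$. Let $P_i$ raise $\mu_{a,i}$ by
\[
\Delta=\min\big\{1/2,\ \sigma\sqrt{2N\ln(1+d/9)/(3T)}\big\}.
\]
The event $E$ depends on action $a$ only through its first $n$ outcomes. On these outcomes, the $d$ likelihood ratios $dP_i/dP$ are independent under $P$, with mean $1$ and second moment at most $e^{n\Delta^2/\sigma^2}\le1+d/9$. Their average has variance at most $1/9$, so the corresponding mixture is within $1/6$ of $P$ in total variation. Hence $P_i(E)\ge1/6$ for some $i$, and the regret under $P_i$ is at least $\frac16\cdot\frac T4\Delta$.

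(ii) Fix a suboptimal $a$ with $K_a<\infty$. Choose $\nu$ in the model with mean $\bx$ such that $f(\bx)\ge f^\star$ and $\KL(\nu_a,\nu)$ is close to $K_a$. In the Gaussian case, let $\nu_s$ be $\nu$ translated by $s>0$. In the bounded case, $\nu_a\ll\nu$ forces $\bm1\succ\bx$, and we let $\nu_s=(1-s)\nu+s\delta_{\bm1}$. In both cases $\nu_s$ has mean $\bx+s\bu$ with $\bu\succ0$, and $\limsup_{s\to0}\KL(\nu_a,\nu_s)\le\KL(\nu_a,\nu)$.

Replacing $\nu_a$ by $\nu_s$ makes $a$ the only optimal action. The monotone map $s\mapsto f(\bx+s\bu)$ is continuous outside a countable set. At its continuity points, monotonicity makes $f$ continuous at $\bx+s\bu$, so the new instance is regular. Let $\E'$ denote expectation in that instance and let $Z=N_a(T+1)/T$. The chain rule and data processing (see~\cite{GMS}) give
\[
\E[N_a(T+1)]\,\KL(\nu_a,\nu_s)\ge(1-\E Z)\ln\frac1{1-\E'Z}-\ln2\ge(1-o(1))\ln T.
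\]
Let $s\to0$, then let $\KL(\nu_a,\nu)\to K_a$.

(iii) Take $\ell=2$, $\epsilon_1=1/2$, and the means $(\frac12+h,1)$ and $(\frac12-h,1)$ in either order. As $h\to0$, the total variation distance between the two laws of the history tends to $0$. So the sum of the two regrets tends to $T$.
\end{proof}

We turn to the original algorithm of~\cite{DG}, which displays $\bth_a(t)\sim\mathcal N_d\big(\frac n{n+1}\hat\bmu_{a,n},\frac1{n+1}\bm I\big)$ with $n=N_a(t)\ge0$. Our tools remove $C_{\mathrm{DG}}(d)$ from its leading term and identify its noise threshold. The last two parts below show that Theorem~\ref{thm:main} is out of its reach. They use known failure mechanisms, namely an underestimated variance~\cite{FG} and a large dimension~\cite{WC,ZC21}. The proof is in Appendix~\ref{app:orig}.

\begin{theorem}\label{thm:orig}
Run the algorithm of~\cite{DG} with means in $[0,1]^d$ and coordinatewise $\sigma$-sub-Gaussian noise.
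\begin{enumerate}[label=(\roman*)]
\item If $\sigma^2\le1/d$ and $f$ is Lipschitz, then $\limsup R(T)/\ln T\le\sum_{a:\Delta_a>0}2/\Delta_a$.
\item If $\sigma^2>1/d$, some two-action instance with linear $f$ has $R(T)\ge T^{1-1/(d\sigma^2)-o(1)}$.
\item Let $f(\bx)=\min_ix_i$ and $1<\kappa<2$. Some noiseless two-action instance has $R(T)\ge(\frac12-o(1))T$ for all $T\le\kappa^d$, as $d\to\infty$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

In this work, we have determined the cost of having $d$ objectives under a monotone Lipschitz preference function. In the worst case it is a factor of order $\sqrt{\ln(8d)}$, whether the agent knows the function or only observes choices. A shifted form of TS attains this rate together with the optimal asymptotic constant, for normal as well as bounded outcomes. Our results are theoretical, and the shift constants, especially in the bounded model, were chosen to keep the proofs short. Future work includes tuning these constants and finding a counterpart of~\eqref{eq:sharp} for the Dirichlet sampler.

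\appendix

\section{Technical Tools}\label{app:tools}

\begin{fact}[Coordinatewise concentration]\label{f:conc}
In both models, a coordinate of $\hat\bmu_{a,n}$ deviates from its mean by $x\ge0$ in a given direction with probability at most $e^{-nx^2/(2\sigma^2)}$. The same holds for a posterior draw, conditionally on the $n$ outcomes.
\end{fact}
\begin{proof}
Only the Dirichlet draw needs comment. For $y_s\in[0,1]$, the variable $\sum_sw_sy_s=\int_0^1\sum_{s:y_s>v}w_s\,dv$ is an average of variables that are zero or $\mathrm{Beta}(k,n+1-k)$. A $\mathrm{Beta}(\alpha,\alpha')$ variable is sub-Gaussian with variance proxy $1/(4(\alpha+\alpha'+1))$~\cite{MA}. By Jensen's inequality, the average has proxy at most $1/(4n)$.
\end{proof}

\begin{fact}[Duality]\label{f:dual}
$\frac12|\bx|_{\Sig}^2=\sup_{\bl\ge0}\big\{\ip{\bl}{\bx}-\frac12\bl^\top\Sig\bl\big\}$.
\end{fact}
This is strong duality for a convex quadratic program. If the program is infeasible, both sides are infinite by Farkas' lemma.

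\begin{fact}[Gaussian anti-concentration]\label{f:anti}
With $\Sig$, $c$ and $g$ as in Lemma~\ref{lem:moment}, and $\bG\sim\mathcal N_d(0,\Sig)$, we have $\Pr[\bG\ge\bx-c]\ge(1-2g)\exp(-\frac12|\bx|_{\Sig}^2)$.
\end{fact}
\begin{proof}
Assume that $|\bx|_{\Sig}$ is finite and attained at $\by$. Write $\bG=\Sig^{1/2}\bm Z$ with $\bm Z$ standard normal. The symmetric set $Q=\{\bz:\|\Sig^{1/2}\bz\|_\infty\le c\}$ has probability at least $1-2g$. If $\bm Z\in\by+Q$ then $\bG\ge\bx-c$. By symmetry, this event has probability $e^{-\|\by\|_2^2/2}\,\E[\cosh\ip{\by}{\bm Z};\bm Z\in Q]$, and $\cosh\ge1$.
\end{proof}

\begin{fact}[Sums of exponentials]\label{f:exp}
If $\xi_1,\dots,\xi_n$ are independent standard exponentials, $|a_s|\le2$ and $0<h\le1$, then $\Pr[\sum_sa_s(\xi_s-1)\ge nh]\le e^{-nh^2/16}$.
\end{fact}
This is Chernoff's bound with parameter $h/8$, since $\E e^{x(\xi_s-1)}\le e^{x^2}$ for $|x|\le1/2$.

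\begin{fact}[Inverse moment]\label{f:inv}
If $S$ is a sum of independent $[0,1]$-valued variables and $a\ge0$, then $\E[1/(a+1+S)]\le1/(a+\E S)$.
\end{fact}
\begin{proof}
For $x\in(0,1)$ and $v\in[0,1]$ we have $x^v\le1-v(1-x)$. Together with $x\le e^{-(1-x)}$, this gives $\E x^{a+S}\le e^{-(1-x)(a+\E S)}$. Integrate over $x\in(0,1)$.
\end{proof}

\begin{fact}[Dirichlet upper tail]\label{f:dir}
Fix outcomes $\bz_1,\dots,\bz_n\in[0,1]^d$ with empirical law $\hat\nu_n$, let $\bY_s=\bm1-\bz_s$, and let $\bu\succ0$. There are $v_s>0$, $\lambda_0\ge0$ and $\bl\ge0$ such that
\[
\sum_sv_s\le n,\qquad\sum_sv_s\bY_s\le n\bu,\qquad A_s:=\frac1{v_s}=\lambda_0+\ip{\bl}{\bY_s},\qquad\lambda_0+\ip{\bl}{\bu}=1,
\]
and each of the $d+1$ inequalities is an equality if its multiplier is positive. Moreover, $\Pr[\bvt\ge\bm1-\bu]\le e^{-n\KL(\hat\nu_n,\nu')}$ for some law $\nu'$ on $[0,1]^d$ with $\bmu(\nu')\ge\bm1-\bu$.
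\end{fact}
\begin{proof}
Maximize $\sum_s\ln v_s$ under the displayed inequalities and take Karush--Kuhn--Tucker multipliers. The last identity follows from $\sum_sv_sA_s=n$ and complementary slackness.

The event $\sum_sw_s\bY_s\le\bu$ implies $\sum_sw_sA_s\le1$. Comparing volumes of simplices, its probability is at most $\prod_sv_s$. Let $\nu'$ put mass $v_s/n$ at $\bz_s$ and the remaining mass at $\bm1$. Then $\bmu(\nu')\ge\bm1-\bu$, and data processing gives $n\KL(\hat\nu_n,\nu')\le-\sum_s\ln v_s$.
\end{proof}

\section{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

We round the dual variable at random to a lattice. This is Maurey's sampling method, in the form used by Barron and coauthors for $\ell_1$-penalized likelihoods~\cite{BHLL,CB}.

\begin{proof}
Rescale so that $\sigma=1$, and let $\psi(\bl)=\ip{\bl}{\bX}-\frac12\bl^\top\Sig\bl$. Fix $\bX$ and $\bl\ge0$, and let $\bm k$ have independent Poisson coordinates with means $\lambda_i/c$. Averaging over $\bm k$ only,
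\[
\E_{\bm k}\Big[\psi(c\bm k)-\frac{c^2}2\|\bm k\|_1\Big]=\psi(\bl)-\frac c2\sum_i\Sigma_{ii}\lambda_i-\frac c2\|\bl\|_1\ge\psi(\bl)-c\|\bl\|_1.
\]
By Fact~\ref{f:dual}, the supremum of the right side over $\bl\ge0$ is $\frac12|\bX-c|_{\Sig}^2$. Hence
\[
\exp\big(\tfrac12|\bX-c|_{\Sig}^2\big)\le\sum_{\bm k\in\mathbb Z_{\ge0}^d}e^{\psi(c\bm k)}e^{-c^2\|\bm k\|_1/2}.
\]
Since $\E e^{\psi(c\bm k)}\le1$ for each $\bm k$, the expectation is at most $(1-e^{-c^2/2})^{-d}\le1/(1-g)$. The tail bound is Markov's inequality with $g=1/8$.
\end{proof}

\section{Proof of Lemma~\ref{lem:odds}}\label{app:odds}

\subsection{Sub-Gaussian model}

Let $\bX=\sqrt n(\bmu_\star-\hat\bmu_{\star,n})$ and $c=(b+\rho\sqrt n)/2$, so that $g=de^{-c^2/(2\sigma^2)}\le\frac18e^{-n\rho^2/(8\sigma^2)}$. We have $p_n=\Pr[\bG\ge\bX-2c\mid\bX]$ with $\bG\sim\mathcal N_d(0,\Sig_\star)$. Fact~\ref{f:anti} at $\bx=\bX-c$ and Lemma~\ref{lem:moment} give
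\begin{equation}\label{eq:invp}
\E[1/p_n]\le\frac1{(1-2g)(1-g)}\le1+5g.
\end{equation}
If $J_n=1$, the event defining $p_n$ requires a particular coordinate of $\bG$ to be positive, so $p_n\le1/2$. Thus $J_n\le2(1-p_n)$, and $\E W_n\le3\,\E[1/p_n-1]\le15g$.\qed

\subsection{Bounded model}

Let $\bY_s=\bm1-\bz_s$ for the first $n$ outcomes of $\star$, with expectation $\by$ and average $\hat\by$. Put
\[
c=b/\sqrt n+\rho,\qquad h=c/64,\qquad g=de^{-nh^2/16}\le\tfrac18e^{-n\rho^2/2^{16}}.
\]
Given the outcomes, $p_n=\Pr[\sum_sw_s\bY_s\le\by+c]$, and $J_n$ indicates that $\hat\by\not\le\by+c$. Coordinates with $y_i+c\ge1$ affect neither quantity, so we discard them. If none remains, then $W_n=0$. Otherwise $\by+c\le\bm1$ and $h\le1/64$. We show that $\E W_n\le98g$.

On the event $\mathcal T=\{\hat\by\le\by+c/2\}$ we have $J_n=0$, and Fact~\ref{f:conc} gives $1-p_n\le de^{-nc^2/2}\le g$. So $W_n\le2g$ on $\mathcal T$.

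Now fix outcomes outside $\mathcal T$. Apply Fact~\ref{f:dir} with $\bu=\by+16h$, and set $l=\|\bl\|_1$. Then $A_s=1+\ip{\bl}{\bY_s-\bu}$, so $|A_s-1|\le l$, and $1-l\le\lambda_0\le1$. Moreover $l\ge h$. Indeed, otherwise $v_s\ge1/(1+h)$ for all $s$, which would give $\hat\by\le(1+h)\bu\le\by+17h$ and hence $\mathcal T$.

\paragraph{Step 1: anti-concentration}
We claim that
\begin{equation}\label{eq:step1}
1/p_n\le2e^{6nhl}\prod_sA_s.
\end{equation}

\emph{Case $l\le1/2$.} Here $v_s\le2$ and $\lambda_0>0$, so $\sum_sv_s=n$. Write $w_s=V_s/(V_0+\dots+V_n)$, where the $V_s$ are independent standard exponentials under a law $P$. Let $Q$ instead give $V_s$ mean $v_s$ for $s\ge1$, and put $\bm S=\sum_{s\ge1}V_s(\bY_s-\bu)$. By Fact~\ref{f:dir}, $\E_Q\bm S\le0$ and $\ip{\bl}{\E_Q\bm S}=0$. By Fact~\ref{f:exp}, the event
\[
\|\bm S-\E_Q\bm S\|_\infty\le nh,\qquad\sum_{s\ge1}V_s\ge n/2
\]
has $Q$-probability at least $1-3g\ge1/2$. On this event, $\sum_sw_s\bY_s\le\bu+2h\le\by+c$ and
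\[
\frac{dP}{dQ}=\frac{e^{\ip{\bl}{\bm S}}}{\prod_sA_s}\ge\frac{e^{-nhl}}{\prod_sA_s}.
\]
This gives~\eqref{eq:step1}.

\emph{Case $l>1/2$.} We estimate a volume with independent exponentials, in the spirit of~\cite{BH}. Let $V_1,\dots,V_n$ have rates $A_s+h$. For $x\in[0,1]$,
\[
\E e^{hxV_s}=1+\frac{hx}{A_s+h(1-x)}\le e^{hxv_s}.
\]
Consider the event
\[
\sum_sV_s\bY_s\le n(\bu+h),\qquad\sum_sV_s\le n(1+h),\qquad\sum_s(A_s+h)V_s\ge n(1-h).
\]
By Chernoff's bound, each of the scalar inequalities in the first two conditions fails with probability at most $e^{-nh^2}$. Fact~\ref{f:exp} handles the third condition. The event thus has probability at least $1-3g\ge1/2$.

On this event the joint density is at most $e^{-n(1-h)}\prod_s(A_s+h)\le e^{-n+2nh}\prod_sA_s$, because $\sum_sv_s\le n$. Its Lebesgue measure is therefore at least $\frac12e^{n-2nh}/\prod_sA_s$. Division by $n(1+h)$ maps it into
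\[
\Big\{\bm w\ge0:\sum_sw_s\le1,\ \sum_sw_s\bY_s\le\by+c\Big\},
\]
a set of volume $p_n/n!$. Since $n!\ge(n/e)^n$, we obtain $p_n\ge\frac12e^{-3nh}/\prod_sA_s$. This implies~\eqref{eq:step1}.

\paragraph{Step 2: rounding the multipliers}
Let $m=\lceil l/h\rceil$, so that $mh\le2l$. Let $\tilde\bl$ be $h$ times the sum of $m$ independent vectors, each equal to the $i$-th basis vector with probability $\lambda_i/(mh)$ and to zero with the remaining probability. Choose $\delta\in[h,2h]$ such that $\tilde\lambda_0=\lambda_0+\delta$ is a multiple of $h$. Write $\tilde\E$ for expectation over this rounding. The variable $\tilde A_s=\tilde\lambda_0+\ip{\tilde\bl}{\bY_s}$ has mean $A_s+\delta$ and variance at most $hl$. We claim that
\begin{equation}\label{eq:step2}
\tilde\E\ln\tilde A_s\ge\ln A_s+\delta-8hl.
\end{equation}
If $l\le1/2$, then $\tilde A_s\ge1/2$, and Taylor's theorem gives $\tilde\E\ln\tilde A_s\ge\ln(A_s+\delta)-2hl$. In addition, using $h\le l$,
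\[
\ln(A_s+\delta)-\ln A_s\ge\frac\delta{A_s+\delta}\ge\delta(1-l-\delta)\ge\delta-6hl.
\]
If $l>1/2$, Fact~\ref{f:inv} with $a=\lambda_0/h$ gives $\tilde\E[1/\tilde A_s]\le1/A_s$. Jensen's inequality then gives $\tilde\E\ln\tilde A_s\ge\ln A_s$, and $\delta\le4hl$. This proves~\eqref{eq:step2}.

Since $\ln x\le x-1$, we also have $\tilde\E\ln(\tilde\lambda_0+\ip{\tilde\bl}{\by})\le\delta-16hl$. Define
\[
L(\tilde\lambda_0,\tilde\bl)=\prod_{s=1}^n\frac{\tilde\lambda_0+\ip{\tilde\bl}{\bY_s}}{\tilde\lambda_0+\ip{\tilde\bl}{\by}}.
\]
Then $\tilde\E\ln L\ge\sum_s\ln A_s+8nhl$, so some value of $\tilde\bl$ satisfies $L\ge e^{8nhl}\prod_sA_s$. For this value, \eqref{eq:step1} yields
\[
1/p_n\le2e^{-2nhl}L(\tilde\lambda_0,\tilde\bl)\le2e^{-mnh^2}L(\tilde\lambda_0,\tilde\bl).
\]

\paragraph{Step 3: averaging over the outcomes}
For a given $m$, the vector $\tilde\bl$ has at most $(d+1)^m$ possible values, and $\tilde\lambda_0$ is a positive multiple of $h$ in $[1-(m-1)h,\,1+2h]$. So the pair belongs to a set that does not depend on the outcomes and has at most $(m+2)(d+1)^m\le(6d)^m$ elements. For each fixed pair, $L\ge0$ and $\E L=1$ by independence of the outcomes. Since $W_n\le2/p_n$,
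\[
\E[W_n;\overline{\mathcal T}]\le4\sum_{m\ge1}\big(6de^{-nh^2}\big)^m\le4\sum_{m\ge1}(6g)^m\le96g.
\]
Adding the contribution of $\mathcal T$ completes the proof.\qed

\section{Proof of Theorem~\ref{thm:orig}}\label{app:orig}

\paragraph{Part (i)}
Since $\sigma^2\|\bl\|_1^2\le\|\bl\|_2^2$, condition~\eqref{eq:noise} holds with $\Sig_a=\bm I$. We use Lemma~\ref{lem:moment} and Fact~\ref{f:anti} with this matrix and with $\sigma$ replaced by $1$. Fix $0<\eta<\Delta_{\min}/2$. Let $p_n$ now be the conditional probability that $\bth_\star\ge\bmu_\star-\eta$ after $n\ge0$ plays. The argument for~\eqref{eq:A} bounds the expected number of episodes with $f(\bth_{a(t)}(t))<f(\bmu_\star-\eta)$ by $\sum_{n\ge0}\E[1/p_n-1]$. We show that this sum is finite.

Let $\bX=\sqrt n(\bmu_\star-\hat\bmu_{\star,n})$, with $\bX=0$ for $n=0$. Put $\tau_n=\sqrt{n/(n+1)}$, $c_n=(\eta\sqrt{n+1}-1)/2$ and $c=\sqrt{2\Lambda}$. Then $p_n\ge\Pr[\bG\ge\tau_n\bX-2c_n\mid\bX]$ for a standard normal $\bG$. When $c_n\ge c$, the computation in~\eqref{eq:invp} gives $\E[1/p_n-1]\le5de^{-c_n^2/2}$, which is summable. For each of the finitely many other $n$, Fact~\ref{f:anti} and subadditivity give
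\[
1/p_n\le\tfrac43\exp\big(\tfrac12(\tau_n|\bX-c|_{\bm I}+M_n)^2\big)
\]
with a finite constant $M_n$. This is integrable by Lemma~\ref{lem:moment}, because $\tau_n<1$.

In any other play of a suboptimal action $a$, some coordinate of $\bth_a(t)-\bmu_a$ is at least $\Delta_a-\eta$. On $E_n=\{\hat\bmu_{a,n}\le\bmu_a+\eta\}$, this has conditional probability at most $de^{-n(\Delta_a-2\eta)^2/2}$. Also $\sum_n\Pr[\overline{E_n}]<\infty$. As in~\eqref{eq:template}, we get $\E[N_a(T+1)]\le2\ln T/(\Delta_a-2\eta)^2+O(1)$. Let $\eta\to0$.

\paragraph{Part (ii)}
Let $f$ be the average of the coordinates, let $\bmu_1=\bm1$ and $\bmu_2=\bm0$, and let the noise be $\sigma Z\bm1$ with $Z$ standard normal. After $k$ plays, the score $f(\bth_a)$ is normal with mean $\frac k{k+1}f(\hat\bmu_{a,k})$ and variance $1/(d(k+1))$. Fix $n\ge1$, and consider the independent events
\[
\inf_{k\ge1}f(\hat\bmu_{2,k})\ge-1,\qquad\frac n{n+1}f(\hat\bmu_{1,n})\le-2-\sqrt{\frac{2\ln(2T)}{d(n+1)}}.
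\]
The first says that a random walk with positive drift stays nonnegative, so it has positive probability. The second has probability $T^{-(n+1)/(nd\sigma^2)-o(1)}$.

Condition on outcomes in both events, and let $\Phi$ be the standard normal distribution function. While action 1 has $n$ plays, each of its scores is below $-2$ with probability at least $1-1/(2T)$. The score of action 2 after $k$ plays exceeds $-2$ with probability at least $\Phi(\sqrt{k+1})$. So if action 1 reaches $n$ plays, action 2 wins all remaining episodes with probability at least $\frac12\prod_{k\ge1}\Phi(\sqrt k)>0$. Hence $R(T)\ge(T-n)\,T^{-(n+1)/(nd\sigma^2)-o(1)}$ for every fixed $n$, which proves the claim.

\paragraph{Part (iii)}
Take $\bmu_1=\bm1$ and $\bmu_2=\bm0$, without noise. As long as action 1 is unplayed, the two scores on episode $t$ are $-M_t$ and $-M_t'/\sqrt t$, where all $M_t,M_t'$ are independent maxima of $d$ standard normals. The regret equals $T$ if $M_t>M_t'/\sqrt t$ for all $t\le T$.

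This inequality fails with probability $1/2$ at $t=1$. For any $x>0$, it fails at $t$ with probability at most $\Phi(x)^d+de^{-tx^2/2}$. For $2\le t\le\ln^2d$, take $x^2=\frac32\ln d$, so that each term is at most $\exp(-d^{1/4-o(1)})+d^{-1/2}$. For $\ln^2d<t\le\kappa^d$, take a fixed $x>0$ with $\kappa\Phi(x)<1$. The sum over each range is $o(1)$ as $d\to\infty$.\qed

\end{document}
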